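\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Critical regularity for band Hankel matrices]{Critical regularity for odd linear eigenvalue statistics of band Hankel matrices}
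\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how rough an odd test function $\phi$ can be before $\Tr\phi(A_n)$ stops being of order one. Here $A_n$ is a band Hankel matrix whose input is independent and standardized with bounded moments, and whose bandwidth satisfies $b_n\to\infty$ and $b_n\le n^{1-\delta}$. For every such ensemble and every $\alpha<1/2$, we construct an odd $\alpha$-H\"older function whose statistic is not tight under any centring. The exponent $1/2$ is optimal for the whole H\"older class when $b_n=n^{o(1)}$ and all entries in the band have densities of uniformly bounded variation. However, the critical exponent is not universal: it equals $1$ for sign entries with $b_n=o(\log n)$. The proofs use a parity obstruction and an approximate affine symmetry of the squared spectrum.
\end{abstract}

\maketitle

\section{Introduction}

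Let $A_n$ be a real symmetric matrix with eigenvalues $\lambda_1,\dots,\lambda_n$. Its linear eigenvalue statistic with test function $\phi$ is
\[
\Tr\phi(A_n)=\sum_{i=1}^n\phi(\lambda_i).
\]
Once a limit theorem is known for polynomials, one asks how much regularity of $\phi$ it needs. For Wigner matrices this was studied by Sosoe and Wong \cite{SW}. Landon and Sosoe \cite{LaS} reached the almost optimal Sobolev class $H^{1/2+\eps}$, for test functions supported in the bulk and entries with smooth densities. They point out that discrete entries are beyond their method in such Sobolev classes.

For random Hankel matrices, the limiting spectral distribution was obtained in \cite{BDJ}, and its band version in \cite{LW}. Liu, Sun and Wang \cite{LSW} proved a central limit theorem for even monomials. Kiran Kumar and Maurya \cite{KM} extended it to Brownian entries when the bandwidth is $o(n)$, following the work of Li and Sun \cite{LiS} on Toeplitz matrices. They also showed that odd monomials are negligible on the same scale. In this article we determine how far the odd case can be improved.

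Let $\{x_j\}_{j\in\Z}$ be independent real random variables with
\begin{equation}\label{eq:input}
\E x_j=0,\qquad \E x_j^2=1,\qquad \sup_j\E|x_j|^k<\infty\quad\text{for all }k.
\end{equation}
The convention $x_0\equiv0$ of \cite{KM} is also allowed, except in Theorem \ref{thm:density}. With $P_n$ the backward identity, put
\[
A_n=b_n^{-1/2}P_nT_n,\qquad T_n=\big(x_{i-j}\mathbf 1_{|i-j|\le b_n}\big)_{i,j=1}^n .
\]

\begin{result}[Theorem 3, \cite{KM}]\label{res:KM}
Suppose \eqref{eq:input} holds, $x_0\equiv0$, the other entries have a common fourth moment, $b_n\to\infty$ and $b_n/n$ converges in $[0,1]$. Then for odd $p$,
\[
\frac{\sqrt{b_n}}{n}\big(\Tr A_n^p-\E\Tr A_n^p\big)\stackrel{d}{\to}0 .
\]
\end{result}

For full Hankel matrices, Kiran Kumar, Maurya and Saha \cite{KMS} later showed that the moments of $\Tr A_n^p$ converge without normalization, and that the limit is not Gaussian for odd $p\ge3$. We know of no earlier result at this scale for rough odd test functions.

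We work with bandwidths such that, for some $\delta>0$,
\begin{equation}\label{eq:band}
b_n\to\infty,\qquad b_n\le n^{1-\delta}.
\end{equation}
Put $X_n=b_n^{-1/2}\sum_{|j|\le b_n}x_j$ and $Y_n=b_n^{-1/2}\sum_{|j|\le b_n}(-1)^{j+n-1}x_j$, and for odd $\phi$ define
\begin{equation}\label{eq:Delta}
\Delta_n(\phi)=\Tr\phi(A_n)-\tfrac12\big(\phi(X_n)+\phi(Y_n)\big).
\end{equation}
An elementary computation gives $\Delta_n(x^p)=0$ for odd $p\le n/b_n$ (Lemma \ref{lem:trace}). The pair $(X_n,Y_n)$ converges in law to $\sqrt2(Z_1,Z_2)$, where $Z_1,Z_2$ are independent standard Gaussians. So if $\phi$ is continuous and $\Delta_n(\phi)\to0$ in probability, then
\begin{equation}\label{eq:law}
\Tr\phi(A_n)\stackrel{d}{\to}\tfrac12\big(\phi(\sqrt2Z_1)+\phi(\sqrt2Z_2)\big).
\end{equation}
This holds for odd $\phi\in H^s(\R)$ with $s>1$ (Proposition \ref{pro:smooth}). It cannot hold for all indicator-type functions, because the left side then takes integer values while the right side takes half-integer values. Our first theorem makes this obstruction quantitative.

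Let $h_{jk}$, $j\ge0$, $0\le k<2^j$, be the $L^2$-normalized Haar functions of $[1,2]$. Let $e_{jk}$ be the odd function with $e_{jk}(\lambda)=\int_0^\lambda h_{jk}$ for $\lambda\ge0$. For $0<\alpha<1$ and signs $\sigma=(\sigma_{jk})$, put
\begin{equation}\label{eq:takagi}
\phi_{\alpha,\sigma}=\sum_{j,k}\sigma_{jk}\,2^{j(1/2-\alpha)}e_{jk}.
\end{equation}
These are odd extensions of the signed Takagi--Landsberg functions of \cite{MS}. They belong to the H\"older class $C^\alpha$ and vanish unless $1\le|\lambda|\le2$.

\begin{theorem}\label{thm:parity}
Suppose \eqref{eq:input} and \eqref{eq:band} hold, and fix $0<\alpha<1$. For almost every choice of independent fair signs $\sigma$, the function $\phi=\phi_{\alpha,\sigma}$ has the following properties.
\begin{enumerate}[(i)]
\item If $\alpha<1/2$ and $0\le\beta<1/2-\alpha$, then $(b_n/n)^\beta(\Tr\phi(A_n)-m_n)$ is not tight for any constants $m_n$.
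\item If $\alpha=1/2$, then there are no constants $m_n$ for which $\Delta_n(\phi)-m_n\to0$ in probability.
\item If $\alpha>1/2$, then $\Delta_n(\phi)\to0$ almost surely. If the $x_j$ are replaced by independent standard Brownian motions $a_j(t)$, with $a_0\equiv0$ allowed, then in $C[0,\infty)$
\[
\{\Tr\phi(A_n(t));\,t\ge0\}\stackrel{\mathcal D}{\to}\big\{\tfrac12\big(\phi(\sqrt2B_1(t))+\phi(\sqrt2B_2(t))\big);\,t\ge0\big\},
\]
where $B_1,B_2$ are independent standard Brownian motions.
\end{enumerate}
\end{theorem}

Part (iii) concerns a typical function. The next theorem reaches the exponent $1/2$ for every function, provided the band is narrow and the entries have densities. It covers Gaussian and uniform entries.

\begin{theorem}\label{thm:density}
There is an absolute constant $K$ with the following property. Suppose \eqref{eq:input} and \eqref{eq:band} hold, and every $x_j$, including $x_0$, has a density of total variation at most $\kappa<\infty$. Let $1/2<s\le1$ and let $\phi\in H^s(\R)$ be odd. Then
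\[
b_n^{-K}\,n^{s-1/2-\gamma}\,\Delta_n(\phi)
\]
is tight for every $\gamma>0$. In particular, \eqref{eq:law} holds if $b_n\le n^{\theta}$ with $\theta<(s-1/2)/K$, and it holds for all $s>1/2$ if $b_n=n^{o(1)}$.
\end{theorem}

The density assumption cannot be removed.

\begin{theorem}\label{thm:discrete}
Suppose \eqref{eq:input} holds, each $x_j$ takes at most $\ell$ values for a fixed $\ell$, $b_n\to\infty$ and $b_n=o(\log n)$.
\begin{enumerate}[(i)]
\item There is an odd compactly supported $\phi\in\bigcap_{\alpha<1}C^\alpha$ such that $\Tr\phi(A_n)-m_n$ is not tight for any constants $m_n$.
\item For $0<\alpha<1$ and $0\le\beta<1-\alpha$, there is an odd compactly supported $\phi\in C^\alpha$ such that $n^{-\beta}(\Tr\phi(A_n)-m_n)$ is not tight for any constants $m_n$.
\end{enumerate}
\end{theorem}

The exponent $1-\alpha$ in (ii) is optimal by Remark \ref{rem:holder}. Let $\alpha_c$ be the infimum of those $\alpha>0$ for which $\Tr\phi(A_n)$ is tight for all odd compactly supported $\phi\in C^\alpha$. Such functions lie in $H^s$ for every $s<\alpha$. Hence the three theorems and Proposition \ref{pro:smooth} give the following.

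\begin{corollary}
Under \eqref{eq:input} and \eqref{eq:band}, $1/2\le\alpha_c\le1$, and both bounds are attained. We have $\alpha_c=1/2$ under the assumptions of Theorem \ref{thm:density} with $b_n=n^{o(1)}$, and $\alpha_c=1$ under those of Theorem \ref{thm:discrete}.
\end{corollary}

We do not determine $\alpha_c$ for bandwidths that grow like a power of $n$, or for discrete entries beyond $b_n=o(\log n)$.

Several ingredients have earlier sources. The asymptotic symmetry of the spectrum of $P_nT_n$ is known for a fixed symbol; see \cite{BEG} and its references. Terms involving the symbol at $0$ and $\pi$, as in \eqref{eq:Delta}, are familiar from Toeplitz plus Hankel determinants \cite{BE}. Lemma \ref{lem:xi} is a finite quantitative form of the symmetry principle of Pushnitski and Yafaev \cite{PY}. The dyadic decomposition of the test function follows \cite{SW,LaS}.

The article is arranged as follows. Section \ref{sec:prelim} contains a trace formula and bounds on the spectral asymmetry. Section \ref{sec:haar} introduces the Haar coefficients and the parity obstruction. Theorems \ref{thm:parity}, \ref{thm:density} and \ref{thm:discrete} are proved in Sections \ref{sec:parity}, \ref{sec:density} and \ref{sec:discrete}, respectively.

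\section{Preliminaries}\label{sec:prelim}

We write $b=b_n$ and assume $1\le b<n$. Constants $C$ do not depend on $n$ or on the realization of the input. Let $\mathbb L=\Z+\frac{n-1}2$ and $I_n=\{u\in\mathbb L:|u|<n/2\}$, and let $\Pi$ be the projection of $\ell^2(\mathbb L)$ onto $\ell^2(I_n)$. For $c=(c_j)_{|j|\le b}\in\R^{2b+1}$, extended by zero, put
\[
f_c(\theta)=\sum_jc_je^{ij\theta},\qquad M=\|f_c\|_\infty,\qquad L_c=(c_{u+u'})_{u,u'\in\mathbb L},\qquad A(c)=\Pi L_c\Pi .
\]
We regard $A=A(c)$ as an $n\times n$ matrix. Put $X=f_c(0)$ and $Y=(-1)^{n-1}f_c(\pi)$, and define $\Delta(\phi)$ as in \eqref{eq:Delta}. For $c_j=x_j/\sqrt b$, the substitution $u=\frac{n+1}2-i$ shows that these are $A_n,X_n,Y_n,\Delta_n(\phi)$.

Let $C_g$ be the convolution operator with symbol $g$, and let $F$ be the reflection $u\mapsto-u$. Then $L_c=C_{f_c}F$ and $FC_gF=C_{g(-\,\cdot)}$. Hence
\begin{equation}\label{eq:product}
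\|A\|\le\|L_c\|=M,\qquad L_cL_w=C_{f_c\overline{f_w}}\quad(w\in\R^{2b+1}).
\end{equation}
We begin with the trace formula.

\begin{lemma}\label{lem:trace}
If $p$ is odd and $pb\le n$, then $\Tr A^p=\frac12(X^p+Y^p)$.
\end{lemma}

\begin{proof}
The trace is the sum of $c_{j_1}\cdots c_{j_p}$ over $u_1,\dots,u_p\in I_n$, where $j_k=u_k+u_{k+1}$ and indices are taken modulo $p$. As $p$ is odd, the $j_k$ determine the $u_k$ through
\[
2u_k=j_k-j_{k+1}+\dots+j_{k+p-1}.
\]
Since $|2u_k|\le pb\le n$, all $u_k$ lie in $I_n$ exactly when $\sum_kj_k\equiv n-1\pmod 2$. The sum over these tuples is $\frac12(X^p+Y^p)$.
\end{proof}

Define two even step functions by
\[
\xi(\lambda)=\sum_{i=1}^n\sgn(\lambda_i)\mathbf 1_{|\lambda|<|\lambda_i|},\qquad
\zeta(\lambda)=\xi(\lambda)-\tfrac12\sgn(X)\mathbf 1_{|\lambda|<|X|}-\tfrac12\sgn(Y)\mathbf 1_{|\lambda|<|Y|}.
\]
Both vanish for $|\lambda|\ge M$. For odd, locally absolutely continuous $\phi$,
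\begin{equation}\label{eq:ibp}
\Tr\phi(A)=\int_0^\infty\phi'\xi,\qquad \Delta(\phi)=\int_0^\infty\phi'\zeta .
\end{equation}

\begin{lemma}\label{lem:xi}
For every $c$, we have $\|\xi\|_\infty\le3b$ and $\|\xi\|_2\le C\sqrt M\log^2n$.
\end{lemma}

\begin{proof}
For $\lambda>0$, let $N_\pm(\lambda)$ count the eigenvalues of $\pm A$ above $\lambda$, so that $\xi=N_+-N_-$. Let $\Sigma$ be diagonal, with entries $1$ for $u\ge0$ and $-1$ for $u<0$. The matrix $\Sigma A\Sigma+A$ vanishes outside the rows $|u|\le b$. Its rank is therefore at most $2b+1$, and the first bound follows by interlacing.

For the second bound, let $\Gamma=C_{\sgn\theta}$, where $\theta\in(-\pi,\pi)$. This is a self-adjoint unitary with $\Gamma L_c=-L_c\Gamma$. Extending $A$ by zero, we get
\begin{equation}\label{eq:gamma}
\Gamma A\Gamma+A=\big([\Gamma,\Pi]L_c\Pi-\Pi L_c[\Gamma,\Pi]\big)\Gamma .
\end{equation}
The off-diagonal entries of $\Gamma$ are a constant multiple of $(1-(-1)^{u-u'})/(u-u')$. So, up to adjoints and diagonal signs, $[\Gamma,\Pi]$ is a linear combination of a bounded number of copies of the matrix $(1/(x+y))$, $1\le x\le n$, $y\ge0$. For $2^l\le x<2^{l+1}$ and $z_l=3\cdot2^{l-1}$,
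\[
\Big|\frac1{x+y}-\sum_{k<r}\frac{(z_l-x)^k}{(z_l+y)^{k+1}}\Big|\le\frac{3^{-r}}{x+y}.
\]
By Hilbert's inequality, this matrix is within $\pi3^{-r}$ in norm of a matrix of rank at most $r(1+\log_2n)$.

Take $r$ to be a large multiple of $\log n$. Then \eqref{eq:gamma} is within $h=M/n^2$ of a self-adjoint operator of rank at most $C\log^2n$. Weyl's inequalities give $N_\pm(\lambda+h)\le N_\mp(\lambda)+C\log^2n$, and so
\[
|\xi(\lambda)|\le C\log^2n+\#\{i:\lambda<|\lambda_i|\le\lambda+h\}.
\]
The last term has $L^2(0,\infty)$ norm at most $n\sqrt h=\sqrt M$.
\end{proof}

From now on we assume \eqref{eq:input} and \eqref{eq:band}. Fix $0<\eps<\delta/10$, to be taken as small as needed, and put $\Lambda=n^{1-\eps}/b$. We call $c$ \emph{good} if $M\le n^\eps/16$.

\begin{lemma}\label{lem:good}
The vector $c=(x_j/\sqrt b)_{|j|\le b}$ is good with probability $1-O(n^{-k})$ for every $k$. For every good $c$ and every fixed $r\ge0$,
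\begin{equation}\label{eq:zeta}
\sup_{|t|\le\Lambda}|\hat\zeta(t)|\le Ce^{-n^\delta/4},\qquad \|\zeta\|_{H^{-r}}\le Cn^\eps\Lambda^{-r}.
\end{equation}
\end{lemma}

\begin{proof}
The Marcinkiewicz--Zygmund inequality gives $\E|f_c(\theta)|^k\le C_k$. By Bernstein's inequality, $|f_c|\ge M/2$ on an interval of length $1/b$. Thus $\E M^k\le C_k'b$ for all $k$, which proves the first claim.

Let $m=\lfloor n/b\rfloor\ge n^\delta/2$. For good $c$ and $|t|\le\Lambda$ we have $|t|M\le m/8$. By \eqref{eq:ibp}, $\hat\zeta(t)=2\Delta(\sin(t\,\cdot))/t$. By Lemma \ref{lem:trace}, $\Delta$ annihilates the Taylor polynomial of degree $m$ of $\sin(t\,\cdot)$. Hence
\[
|\hat\zeta(t)|\le2(n+1)M\frac{(|t|M)^m}{(m+1)!}\le2(n+1)M\,2^{-m}.
\]
This is the first bound. Lemma \ref{lem:xi} gives $\|\zeta\|_2\le Cn^\eps$, and the second bound follows by splitting the frequencies at $\Lambda$.
\end{proof}

\begin{proposition}\label{pro:smooth}
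If $\phi\in H^s(\R)$ is odd and $s>1$, then $\Delta_n(\phi)\to0$ almost surely.
\end{proposition}

\begin{proof}
For good $c$, \eqref{eq:ibp} and \eqref{eq:zeta} give $|\Delta(\phi)|\le Cn^\eps\Lambda^{1-s}\|\phi\|_{H^s}$. This tends to zero if $\eps$ is small. Now apply the Borel--Cantelli lemma.
\end{proof}

\section{Haar coefficients and parity}\label{sec:haar}

In \eqref{eq:takagi}, the terms of level $j$ add up to a function bounded by $2^{-j\alpha}$, with Lipschitz constant at most $2^{j(1-\alpha)}$. Summing over $j$ gives the classical bound \cite{Cie}
\begin{equation}\label{eq:cies}
\|\phi_{\alpha,\sigma}\|_{C^\alpha}\le C_\alpha\qquad\text{whenever all }|\sigma_{jk}|\le1 .
\end{equation}
Put $\zeta_{jk}=\int\zeta h_{jk}=\Delta(e_{jk})$. Since $\Delta$ is a finite signed measure,
\begin{equation}\label{eq:series}
\Delta(\phi_{\alpha,\sigma})=\sum_{j,k}\sigma_{jk}2^{j(1/2-\alpha)}\zeta_{jk},
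\end{equation}
and the series converges absolutely. Define $J=J_n$ by $2^J\le n^{1-9\eps}/b<2^{J+1}$.

\begin{lemma}\label{lem:low}
For good $c$, we have $\big(\int_1^2\zeta\big)^2+\sum_{j<J}\sum_k\zeta_{jk}^2\le Cn^{-2\eps}$.
\end{lemma}

\begin{proof}
Let $g$ vanish outside $[1,2]$ and be constant on the dyadic intervals of length $2^{-J}$. Then
\[
\|g(\cdot+h)-g\|_2^2\le4\min(1,2^J|h|)\|g\|_2^2 .
\]
Integrating against $|h|^{-3/2}dh$ gives $\|g\|_{H^{1/4}}\le C2^{J/4}\|g\|_2$. By \eqref{eq:zeta},
\[
\Big|\int g\zeta\Big|\le Cn^\eps(2^J/\Lambda)^{1/4}\|g\|_2\le Cn^{-\eps}\|g\|_2 .
\]
Take $g$ to be the orthogonal projection of $\zeta$ onto this space of step functions.
\end{proof}

To deal with all centrings at once, we take an independent copy of the input and mark its quantities by a tilde. Put
\[
D_n(\phi)=\Delta_n(\phi)-\tilde\Delta_n(\phi),\qquad\eta=\zeta-\tilde\zeta,\qquad\eta_{jk}=\zeta_{jk}-\tilde\zeta_{jk}.
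\]
If $\phi$ is bounded, $r_n\ge1$ and $(\Tr\phi(A_n)-m_n)/r_n$ is tight for some constants $m_n$, then $D_n(\phi)/r_n$ is tight.

\begin{lemma}\label{lem:parity}
There are $p_0>0$ and events $\mathcal G_n$ such that, for large $n$, $\P(\mathcal G_n)\ge p_0$ and
\[
\sum_{j\ge J}\sum_k\eta_{jk}^2\ge\frac15\qquad\text{on }\mathcal G_n .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_n$ be the event that $c$ and $\tilde c$ are good, $|X|>2$, and $|Y|,|\tilde X|,|\tilde Y|<1$. By the central limit theorem and Lemma \ref{lem:good}, its probability has a positive limit.

The functions $\xi$ and $\tilde\xi$ are integer valued. So on $\mathcal G_n$ we have $\eta(\lambda)\in\Z+\frac12$ for all $\lambda\in[1,2]$, and therefore $\int_1^2\eta^2\ge1/4$. By Lemma \ref{lem:low}, the mean and the levels $j<J$ contribute $o(1)$ to this integral. Parseval's identity gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:parity}}\label{sec:parity}

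We write $\P_\sigma$ for the law of the signs, which are independent of the matrices.

\begin{proof}[Proof of Theorem \ref{thm:parity}]
\textbf{Case I. $\alpha\le1/2$.} Put $r_n=2^{J(1/2-\alpha)}\ge1$. Given the two matrices, $D_n(\phi_{\alpha,\sigma})$ is a Rademacher series, by \eqref{eq:series}. On $\mathcal G_n$ its variance is
\[
V=\sum_{j,k}2^{j(1-2\alpha)}\eta_{jk}^2\ge r_n^2/5 .
\]
Its fourth moment is at most $3V^2$. The Paley--Zygmund inequality gives, for large $n$,
\begin{equation}\label{eq:PZ}
\P\otimes\P_\sigma\big(|D_n(\phi_{\alpha,\sigma})|\ge r_n/5\big)\ge\tfrac3{16}p_0 .
\end{equation}

Let $S$ be the set of $\sigma$ for which $D_n(\phi_{\alpha,\sigma})/r_n\to0$ in $\P$-probability. Each $e_{jk}$ lies in $H^{5/4}$, so $D_n(e_{jk})\to0$ by Proposition \ref{pro:smooth}. Thus $S$ is unaffected by changing finitely many signs, and $\P_\sigma(S)\in\{0,1\}$. The value $1$ would contradict \eqref{eq:PZ}, by dominated convergence. Hence $\P_\sigma(S)=0$.

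For $\alpha=1/2$ we have $r_n=1$, and (ii) follows. For $\alpha<1/2$, note that $2^{J+1}\ge(n/b)^{1-9\eps/\delta}$. Given $\beta<1/2-\alpha$, we thus have $(n/b)^\beta=o(r_n)$ for small $\eps$. So tightness of the sequence in (i) would force $\sigma\in S$. Letting $\eps$ tend to zero along a sequence gives (i) for all $\beta$ at once.

\smallskip
\noindent\textbf{Case II. $\alpha>1/2$.} For good $c$ and small $\eps$, Lemma \ref{lem:low} and \eqref{eq:zeta} give
\[
\sum_{j,k}2^{j(1-2\alpha)}\zeta_{jk}^2\le Cn^{-2\eps}+C2^{J(1-2\alpha)}n^{2\eps}\le C'n^{-2\eps}.
\]
By Hoeffding's inequality,
\begin{equation}\label{eq:hoeff}
\P_\sigma\big(|\Delta(\phi_{\alpha,\sigma})|>n^{-\eps/2}\big)\le2\exp(-n^\eps/C).
\end{equation}
The Borel--Cantelli lemma and Fubini's theorem prove the first assertion of (iii).

For Brownian input, fix an integer $t_0$ and take a grid of mesh $n^{-12}$ in $[0,t_0]$. By Brownian scaling, the probability bound in Lemma \ref{lem:good} is uniform in $t\le t_0$. So by \eqref{eq:hoeff} and a union bound, $|\Delta(\phi_{\alpha,\sigma})|\le n^{-\eps/2}$ at all grid times, outside an event of summable probability.

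The $1/3$-H\"older seminorm of Brownian motion on $[0,t_0]$ has all moments. Outside another event of summable probability, we therefore have
\[
\|f_{c(t)}-f_{c(t')}\|_\infty\le n|t-t'|^{1/3}\qquad(t,t'\le t_0).
\]
Between neighbouring grid times, $X$, $Y$ and the ordered eigenvalues then move by at most $n^{-3}$. By \eqref{eq:cies}, $\Delta(\phi_{\alpha,\sigma})$ moves by at most $Cn^{1-3\alpha}\to0$. Hence, for almost every $\sigma$, $\Delta_n(\phi_{\alpha,\sigma})\to0$ almost surely, uniformly on compact time intervals.

Finally, $(X_n(t),Y_n(t))$ is a planar Brownian motion whose covariance matrix at time $1$ tends to $2I$. The continuous mapping theorem completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:density}}\label{sec:density}

In this section $b\ge3$, and $U\prec V$ means $U\le Cb^{K}V$, where $K$ is absolute and $C$ depends only on $\kappa$ and $s$. The coordinates of $c=(x_j/\sqrt b)_{|j|\le b}$ are independent. Their densities have total variation, and hence supremum, at most $\kappa\sqrt b$. We write $|c|$ for the Euclidean norm.

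Scaling $c$ dilates the spectrum of $A^2$. We shall find a second direction in which $c$ can move, which translates this spectrum up to an error of trace norm $\prec1$, however large $n$ is. A combination of the two motions fixes one energy and moves every other. Integration by parts along it then decorrelates distinct energies. The theorem follows from two propositions.

\begin{proposition}\label{pro:field}
There are $\tau=b^{-K_0}$ with $K_0\ge1$ absolute, a Lipschitz function $\chi:\R^{2b+1}\to[0,1]$, and a smooth vector field $v$ on an open cone containing $\supp\chi$, such that:
\begin{enumerate}[(a)]
\item $\P(\chi(c)=1)\to1$ as $b\to\infty$;
\item $v$ is homogeneous of degree $-1$, and $2\Re(\overline{f_c}\,f_{v(c)})\equiv1$;
\item on $\supp\chi$ we have $|c|\le2b$, $\min|f_c|\ge\tau/2$, and $|\nabla\chi|+|v|+|\nabla v|\prec1$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{pro:variance}
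For $1/2<s\le1$, every odd $\phi\in H^s(\R)$ and every $n>b$,
\[
\E\big[\chi(c)\,\Delta(\phi)^2\big]\prec\|\phi\|_{H^s}^2 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:density}]
Write $\phi=\phi_1+\phi_2$, where $\hat\phi_1=\hat\phi\,\mathbf 1_{[-\Lambda,\Lambda]}$. Both parts are odd. For good $c$, \eqref{eq:ibp} and the first bound in \eqref{eq:zeta} show that $\Delta(\phi_1)$ is smaller than every power of $1/n$. For $1/2<s'<s$,
\[
\|\phi_2\|_{H^{s'}}\le\Lambda^{s'-s}\|\phi\|_{H^s}\le b\,n^{(1-\eps)(s'-s)}\|\phi\|_{H^s}.
\]
Apply Proposition \ref{pro:variance} to $\phi_2$ with exponent $s'$, taking $s'-1/2$ and $\eps$ small in terms of $\gamma$. Chebyshev's inequality and Proposition \ref{pro:field}(a) finish the proof.
\end{proof}

\subsection{Proof of Proposition \ref{pro:field}}

Let $\D$ be the closed unit disc, and put
\[
q(z)=q_c(z)=\sum_jc_jz^{b+j},\qquad q^*(z)=z^{2b}q(1/z),\qquad\mu(c)=\min_{z\in\D}\big(|q(z)|+|q^*(z)|\big).
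\]
For $z=e^{i\theta}$ we have $q=z^bf_c$ and $q^*=z^b\overline{f_c}$. We first show that $q$ and $q^*$ are unlikely to have an approximate common zero.

\begin{lemma}\label{lem:corona}
Uniformly in $0<\tau<1$, we have $\P(\mu(c)<2\tau,\ |c|\le b)\prec\tau^{1/10}$.
\end{lemma}

\begin{proof}
Let $q_\pm=q\pm q^*$ and $c_j^\pm=c_{-j}\pm c_j$. Then
\[
q_+=c_0^+z^b+\sum_{j=1}^bc_j^+(z^{b-j}+z^{b+j}),\qquad q_-=\sum_{j=1}^bc_j^-(z^{b-j}-z^{b+j}).
\]
For $z\in\D$, let $E_z$ be the event that $|c|\le b$ and $|q_\pm(z)|\le3\tau$ for both signs. If $|c|\le b$, then $|q_\pm'|\prec1$ on $\D$. So on the event in the lemma, the area of $\{z:E_z\text{ occurs}\}$ is at least $\tau^2/(Cb^K)$. By Markov's inequality, it suffices to show
\begin{equation}\label{eq:area}
\int_\D\P(E_z)\,dA(z)\prec\tau^{2+1/10}.
\end{equation}

Condition on all coordinates except $c_0,c_{\pm1},c_{\pm(b-1)},c_{\pm b}$. The seven variables $c_0^+,c_1^\pm,c_{b-1}^\pm,c_b^\pm$ have joint density $\prec1$, and on $E_z$ they lie in $[-2b,2b]$. So we only need to bound volumes in this cube. The constraint on $q_-$ involves only the variables $c_j^-$, and the one on $q_+$ involves only the $c_j^+$.

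The constraint on $q_-$ confines $c_b^-$ to a set of length at most $6\tau/|1-z^{2b}|$. Since $\max(|z|^b,|1+z^{2b}|)\ge1/2$, the constraint on $q_+$ confines $c_0^+$ or $c_b^+$ to a set of length at most $12\tau$.

We can do better outside the set $B=\{z\in\D:|\Im z|<\rho\text{ or }|z|>1-\rho\}$, where $\rho=\tau^{3/10}$. As a map $\R^2\to\mathbb C$, the dependence of $q_+(z)$ on $(c_0^+,c_1^+)$ has absolute determinant
\[
|z|^{2b-2}\,|\Im z|\,(1-|z|^2)\ge|z|^{2b-2}\rho^2 .
\]
Its dependence on $(c_b^+,c_{b-1}^+)$ has absolute determinant
\[
\big|\Im\big((1+\bar z^{2b})(z+z^{2b-1})\big)\big|\ge\rho-3|z|^{2b-2}.
\]
One of these is at least $\rho^3/6$. So for $z\notin B$, one of the two pairs is confined to a set of area at most $C\tau^2\rho^{-3}$. Altogether,
\[
\P(E_z)\prec\tau^2\,\frac{\mathbf 1_B(z)+\tau\rho^{-3}}{|1-z^{2b}|}.
\]
The integral of $|1-z^{2b}|^{-3/2}$ over the angle at radius $r$ is at most $C(1-r)^{-1/2}$. Hence $1/(1-z^{2b})$ is bounded in $L^{3/2}(\D)$, uniformly in $b$. Since $B$ has area $O(\rho)$, H\"older's inequality bounds the left side of \eqref{eq:area} by $\prec\tau^2(\rho^{1/3}+\tau\rho^{-3})=2\tau^{2+1/10}$.
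\end{proof}

Fix $\tau=b^{-K_0}$, with $K_0$ so large that the bound in Lemma \ref{lem:corona} is $O(1/b)$. From now on $1/\tau\prec1$. Consider the linear map
\[
\cJ_cw=2\Re(\overline{f_c}\,f_w),
\]
from $\R^{2b+1}$ to the real cosine polynomials of degree at most $2b$. It is the derivative of $c\mapsto|f_c|^2$, as in Wilson's method of spectral factorization \cite{Wil}. Both spaces have dimension $2b+1$, and we use the Euclidean norm of the coefficients in each. The next proof uses H\"ormander's $\bar\partial$ method for B\'ezout equations \cite{Hor}.

\begin{lemma}\label{lem:bezout}
If $\mu(c)\ge\tau$ and $|c|\le2b$, then $\cJ_c$ is invertible and $\|\cJ_c^{-1}\|\prec1$.
\end{lemma}

\begin{proof}
Let $g$ be a real cosine polynomial of degree at most $2b$ and norm one. Let $h$ be the real polynomial with $h(e^{i\theta})=e^{2ib\theta}g(\theta)$, so that $z^{4b}h(1/z)=h(z)$. The equation $\cJ_cw=g$ reads $q^*q_w+qq_w^*=h$.

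Put $\langle z\rangle=\max(1,|z|)$ and $Q=|q|^2+|q^*|^2$. Using $z\mapsto1/z$ outside $\D$, we see that $Q\ge\frac12\tau^2\langle z\rangle^{4b}$ on $\mathbb C$. The polynomial $W=q(q^*)'-q'q^*$ has degree at most $4b-2$. So the smooth function $k=h\overline W/Q^2$ satisfies $|k|\prec\langle z\rangle^{-2}$. Its Cauchy transform
\[
U(z)=\frac1\pi\int_{\mathbb C}\frac{k(z')}{z-z'}\,dA(z')
\]
satisfies $\bar\partial U=k$ and $|U|\prec1$. Direct differentiation gives $\bar\partial(h\overline{q^*}/Q)=qk$ and $\bar\partial(h\overline q/Q)=-q^*k$. Hence
\[
u_1=h\overline{q^*}/Q-qU,\qquad u_2=h\overline q/Q+q^*U
\]
are entire functions with $q^*u_1+qu_2=h$ and $|u_1|+|u_2|\prec\langle z\rangle^{2b}$. They are therefore polynomials of degree at most $2b$, with coefficient norms $\prec1$. Taking real parts of the coefficients, we may assume that they are real.

Reversing the equation gives $qu_1^*+q^*u_2^*=h$, where $u_i^*=z^{2b}u_i(1/z)$. Thus $q_w=(u_1+u_2^*)/2$ solves $\cJ_cw=g$ with $|w|\prec1$.
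\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:field}]
Let $\iota(t)=\min(1,(t-1)_+)$, and put
\[
\chi(c)=\iota(\mu(c)/\tau)\,\big(1-\iota(|c|/b)\big).
\]
The function $\mu$ has Lipschitz constant $\prec1$, and so does $\chi$. Lemma \ref{lem:corona} and $\E|c|^2\le3$ give (a).

On the open cone where $\cJ_c$ is invertible, put $v(c)=\cJ_c^{-1}1$. Since $\cJ_c$ is linear in $c$, we get (b), and also $\partial_jv=-\cJ_c^{-1}(\partial_j\cJ_c)v$. Now (c) follows from Lemma \ref{lem:bezout} and the inequality $2|f_c|\ge\mu(c)$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:variance}}

Let $\partial_w$ denote the derivative along a vector field $w$ on $\R^{2b+1}$. Suppose $\Phi$ is locally Lipschitz near $\supp\chi$. For $w=c/2$ and for $w=v$, we claim that
\begin{equation}\label{eq:parts}
\big|\E[\chi\,\partial_w\Phi]\big|\prec\sup_{\supp\chi}|\Phi| .
\end{equation}
Indeed, $\chi\partial_w\Phi=\dv(\chi\Phi w)-\Phi\dv(\chi w)$ almost everywhere. For a compactly supported Lipschitz function $g$, one-dimensional integration by parts gives $|\E\,\partial_jg|\le\kappa\sqrt b\,\|g\|_\infty$. Together with Proposition \ref{pro:field}(c), this proves \eqref{eq:parts}.

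Let $\Pi^\perp=I-\Pi$. By \eqref{eq:product} and Proposition \ref{pro:field}(b), $L_cL_v+L_vL_c=I$. Hence
\begin{equation}\label{eq:R}
\partial_v(A^2)=A(c)A(v)+A(v)A(c)=I-R,
\end{equation}
where $R=\Pi(L_c\Pi^\perp L_v+L_v\Pi^\perp L_c)\Pi$. The squared Hilbert--Schmidt norm of $\Pi^\perp L_c\Pi$ is $\sum_j|j|c_j^2\le b|c|^2$. So on $\supp\chi$ the trace norm of $R$ satisfies
\[
\|R\|_1\le2b|c||v|\prec1 .
\]
Moreover, $R$ is homogeneous of degree zero in $c$.

Choose orthonormal eigenvectors $\mathbf e_i$ of $A$, and put
\[
y_i=\lambda_i^2,\qquad\epsilon_i=\sgn\lambda_i,\qquad r_i=\langle\mathbf e_i,R\mathbf e_i\rangle .
\]
Let $a=\tau^2/16$ and $a'=18b^4$, so that $1/a\prec1$ and $a'\prec1$. For $\psi$ supported in $[a,a']$ and $G$ supported in $[a,a']^2$, define
\[
Z(\psi)=\sum_i\epsilon_i\psi(y_i),\qquad\cT(G)=\sum_{i,j}\epsilon_i\epsilon_jG(y_i,y_j).
\]
Let $\cT_1(G)$ and $\cT_2(G)$ be the second sum with an extra factor $r_i$ and $r_j$, respectively. We write $y,y'$ for the arguments of $G$, and $[G]=\|\partial_1\partial_2G\|_{L^1}$. For smooth $\psi$ we have $Z(\psi)=\int\psi'(y)\xi(\sqrt y)\,dy$. So Lemma \ref{lem:xi} gives, for smooth $\psi$ and $G$,
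\begin{equation}\label{eq:apriori}
|Z(\psi)|\le3b\|\psi'\|_1,\qquad|\cT(G)|\le9b^2[G].
\end{equation}

\begin{lemma}\label{lem:key}
For smooth $G$ supported in $[a,a']^2$,
\[
\big|\E\big[\chi\,\cT\big((y'-y)\partial_2G\big)\big]\big|\prec[G].
\]
\end{lemma}

\begin{proof}
We first prove a weighted estimate of Wegner type \cite{Weg}. If $h\ge0$ is continuous and supported in $[a,a']$, then
\begin{equation}\label{eq:wegner}
\E\Big[\chi\sum_i|r_i|h(y_i)\Big]\prec\|h\|_1 .
\end{equation}
Let $H(y)=\int_0^yh(t)\,dt/t$ and $\Phi(c)=\Tr(|R|H(A^2))$. This function is locally Lipschitz, and on $\supp\chi$ we have $|\Phi|\le\|R\|_1\|h\|_1/a$. Since $R$ does not change when $c$ is scaled,
\[
\partial_{c/2}\Phi=\Tr\big(|R|h(A^2)\big)\ge\sum_i|r_i|h(y_i).
\]
So \eqref{eq:parts} gives \eqref{eq:wegner}.

Now let $G_1=yG$. Since $\|\partial_2G\|_1\le a'[G]$, we have $[G_1]\le2a'[G]$. Put $h(y)=\int|\partial_1\partial_2G_1(y,y')|\,dy'$. The first bound in \eqref{eq:apriori} gives $|\cT_1(\partial_1G_1)|\le3b\sum_i|r_i|h(y_i)$. The same argument applies with the two variables exchanged. By \eqref{eq:wegner},
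\begin{equation}\label{eq:errors}
\E\big[\chi\big(|\cT_1(\partial_1G_1)|+|\cT_2(\partial_2G_1)|\big)\big]\prec[G].
\end{equation}

The function $\sgn(\lambda\lambda')G(\lambda^2,\lambda'^2)$ is smooth and compactly supported. By Fourier inversion, $\cT(G)$ is thus a superposition of products $\Tr e^{itA}\,\Tr e^{it'A}$. It follows that $\cT(G)$ is smooth in $c$, and that it may be differentiated by the rule $\partial_w\lambda_i=\langle\mathbf e_i,A(w)\mathbf e_i\rangle$, even at multiple eigenvalues. This rule gives $\partial_{c/2}y_i=y_i$ and, by \eqref{eq:R}, $\partial_vy_i=1-r_i$. Hence
\begin{align*}
\partial_{c/2}\cT(G)&=\cT(y\partial_1G+y'\partial_2G),\\
\partial_v\cT(G_1)&=\cT(G+y\partial_1G+y\partial_2G)-\cT_1(\partial_1G_1)-\cT_2(\partial_2G_1).
\end{align*}
Subtracting, we obtain
\[
\cT\big((y'-y)\partial_2G\big)=\partial_{c/2}\cT(G)-\partial_v\cT(G_1)+\cT(G)-\cT_1(\partial_1G_1)-\cT_2(\partial_2G_1).
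\]
Multiply by $\chi$ and take expectations. The first three terms are $\prec[G]$ in absolute value by \eqref{eq:parts} and \eqref{eq:apriori}, and the last two by \eqref{eq:errors}.
\end{proof}

For a function that oscillates at frequency $\nu$, \eqref{eq:apriori} bounds $Z^2$ by $\nu^2$. The next lemma gains one power of $\nu$, up to a logarithm.

\begin{lemma}\label{lem:scale}
Let $\nu\ge1$. Let $\Psi$ be real, smooth and supported in $[a,a']$, with $\|\Psi^{(l)}\|_2\le\nu^{l-1}$ for $l=0,1,2$. Then $\E[\chi Z(\Psi')^2]\prec\nu\log(2+\nu)$.
\end{lemma}

\begin{proof}
Put
\[
k_0(u)=\frac u{1+u^2},\qquad k_1(u)=uk_0'(u),\qquad k_2(u)=1-uk_0(u).
\]
These functions and their first two derivatives are $O((1+|u|)^{-1})$. With $u=\nu(y'-y)$, let $G=\Psi'(y)\,\nu\Psi(y')\,k_0(u)$. Then
\begin{equation}\label{eq:decomp}
\Psi'(y)\Psi'(y')=(y'-y)\partial_2G+\Psi'(y)\Psi'(y')k_2(u)-\Psi'(y)\,\nu\Psi(y')\,k_1(u).
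\end{equation}
The function $G$ and the last two terms all have the form $g_1(y)g_2(y')k_i(u)$, where $g_1,g_2$ have $L^2$ norm at most $1$ and their derivatives have $L^2$ norm at most $\nu$. For $l=0,1,2$, the $l$-th derivative of $t\mapsto k_i(\nu t)$ has norm at most $C\nu^{l-1}\log(2+a'\nu)$ in $L^1(-a',a')$. By Leibniz's rule and Young's inequality, each of the three functions satisfies
\[
[\,\cdot\,]\le C\nu\log(2+a'\nu)\prec\nu\log(2+\nu).
\]
Apply $\E[\chi\cT(\cdot)]$ to \eqref{eq:decomp}. The left side gives $\E[\chi Z(\Psi')^2]$. On the right, use Lemma \ref{lem:key} for the first term and \eqref{eq:apriori} for the other two.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:variance}]
Let $c\in\supp\chi$, so that $y_i\le M^2\le16b^4$. We have
\[
A^2=\Pi C_{|f_c|^2}\Pi-\Pi L_c\Pi^\perp L_c\Pi .
\]
The first term is at least $\tau^2/4$ and the second has rank at most $2b$. So at most $2b$ of the $y_i$ lie below $\tau^2/4$.

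Take a smooth cutoff $0\le\vartheta\le1$ which equals $1$ on $[\tau^2/4,16b^4]$, is supported in $[\tau^2/8,17b^4]$, and satisfies $|\vartheta'|\prec1$. Put $\psi(y)=\vartheta(y)\phi(\sqrt y)$. Then
\[
|\Delta(\phi)-Z(\psi)|\le(2b+1)\|\phi\|_\infty\prec\|\phi\|_{H^s}.
\]
Also $\|\psi\|_{H^s}\prec\|\phi\|_{H^s}$, by interpolation between $L^2$ and $H^1$. It remains to bound $Z(\psi)$.

Let $\omega$ be a smooth even probability density supported in $[-1,1]$, and put $\omega_j(y)=2^j\omega(2^jy)$. Let $\Theta$ be the compactly supported primitive of $\omega_1-\omega_0$, which is odd. Let $j_0$ be the least integer with $2^{-j_0}\le a$. Since $\psi$ is continuous and compactly supported,
\[
\psi=\psi*\omega_{j_0}+\sum_{j\ge j_0}\Psi_j',\qquad\Psi_j=\psi*\Theta(2^j\,\cdot),
\]
with uniform convergence. All these functions are supported in $[a,a']$.

By \eqref{eq:apriori}, $|Z(\psi*\omega_{j_0})|\prec\|\psi\|_2$. Since $\hat\Theta$ is a Schwartz function vanishing at $0$, and $s\le1$, we have $|t|^l|\hat\Theta(t)|\le C|t|^s$ for $l=0,1,2$. Therefore
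\[
\|\Psi_j^{(l)}\|_2\le C2^{j(l-1-s)}\|\psi\|_{H^s}.
\]
Lemma \ref{lem:scale} with $\nu=2^j$ now gives
\[
\big(\E[\chi Z(\Psi_j')^2]\big)^{1/2}\prec\sqrt{j+1}\;2^{j(1/2-s)}\|\psi\|_{H^s}.
\]
This is summable because $s>1/2$, and Minkowski's inequality completes the proof.
\end{proof}

\begin{remark}
Suppose $b_n=n^{o(1)}$ and all entries, including $a_0(t)$, are independent standard Brownian motions. By scaling, Theorem \ref{thm:density} applies at each fixed time. So the finite dimensional distributions in Theorem \ref{thm:parity}(iii) converge for every odd $\phi\in H^s$ with $s>1/2$. We do not prove tightness of the process for this larger class.
\end{remark}

\section{Proof of Theorem \ref{thm:discrete}}\label{sec:discrete}

With discrete entries and a narrow band there are few possible matrices, so the signs in \eqref{eq:takagi} can be adapted to many of them at once.

\begin{lemma}\label{lem:adapt}
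Under the assumptions of Theorem \ref{thm:discrete}, let $0<\alpha<1$ and $\beta'<1-\alpha$. For all large $n$, there is a finite linear combination $\phi_n$ of the $e_{jk}$ such that
\[
\|\phi_n\|_{C^\alpha}\le C_\alpha,\qquad\P\big(|D_n(\phi_n)|\ge n^{\beta'}\big)\ge p_0/2 .
\]
\end{lemma}

\begin{proof}
The event $\mathcal G_n$ consists of $N\le\ell^{4b+2}=n^{o(1)}$ outcomes $o$ of the pair $(c,\tilde c)$. Fix one of them. By Lemma \ref{lem:xi}, $|\eta|\le8b$, and so $|\eta_{jk}|\le8b\,2^{-j/2}$. By Lemma \ref{lem:parity},
\[
\sum_{j\ge J}\sum_k2^{j(1/2-\alpha)}|\eta_{jk}|\ge\frac1{8b}\sum_{j\ge J}\sum_k2^{j(1-\alpha)}\eta_{jk}^2\ge\frac{2^{J(1-\alpha)}}{40b}.
\]
In \eqref{eq:takagi}, take $\sigma_{jk}=\sgn\eta_{jk}$ for a sufficiently large finite set of indices, and $\sigma_{jk}=0$ for the rest. This gives a function $\phi^o$ with $\|\phi^o\|_{C^\alpha}\le C_\alpha$, by \eqref{eq:cies}. At the outcome $o$ it satisfies $D_n(\phi^o)\ge\varrho$, where $\varrho=2^{J(1-\alpha)}/(50b)$.

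Let $\phi_n=N^{-1}\sum_o\pm\phi^o$, with independent fair signs. Changing the sign attached to $o$ changes the value of $D_n(\phi_n)$ at $o$ by at least $2\varrho/N$. So that value has modulus at least $\varrho/N$ for at least half of the choices of signs. Averaging over $o$, we find one choice with
\[
\P\big(|D_n(\phi_n)|\ge\varrho/N\big)\ge p_0/2 .
\]
Finally, $\varrho/N=n^{(1-9\eps)(1-\alpha)-o(1)}$, which exceeds $n^{\beta'}$ for small $\eps$ and large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
We use the Baire category argument behind the uniform boundedness principle. Consider odd functions that vanish unless $1\le|\lambda|\le2$. For (ii), let $\mathcal F$ be the Banach space of such functions in $C^\alpha$. For (i), put $\beta=0$ and let $\mathcal F$ be the Fr\'echet space of such functions in $\bigcap_{\alpha<1}C^\alpha$.

Suppose the assertion fails. Then $n^{-\beta}D_n(\phi)$ is tight for every $\phi\in\mathcal F$. So the sets
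\[
\mathcal F_k=\big\{\phi\in\mathcal F:\ \P(|D_n(\phi)|>kn^\beta)\le p_0/5\text{ for all }n\big\},\qquad k\ge1,
\]
cover $\mathcal F$. They are closed by Fatou's lemma, so one of them has an interior point. Subtracting this point, we find $k$, $r>0$ and an exponent $\alpha<1$ (the given one in case (ii)) such that
\[
\P\big(|D_n(\phi)|>2kn^\beta\big)\le2p_0/5
\]
for all $n$ and all $\phi\in\mathcal F$ with $\|\phi\|_{C^\alpha}\le r$. The functions $\phi_n$ of Lemma \ref{lem:adapt} are Lipschitz, so they lie in $\mathcal F$. Taking $\beta<\beta'<1-\alpha$ and $\phi=r\phi_n/C_\alpha$, we get a contradiction for large $n$.
\end{proof}

\begin{remark}\label{rem:holder}
Let $\phi\in C^\alpha$ be odd, with $0<\alpha<1$. Smoothing $\phi$ by an even kernel at scale $1/n$ changes it by $O(n^{-\alpha})$, and gives an odd function with Lipschitz constant $O(n^{1-\alpha})$. So \eqref{eq:ibp} and Lemma \ref{lem:xi} give, for every $1\le b_n<n$,
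\[
|\Tr\phi(A_n)|\le C(1+M)\,n^{1-\alpha}\log^2n .
\]
Under \eqref{eq:input} we have $\E M^k\le C_kb_n$ for all $k$. Hence the exponent $1-\alpha$ in Theorem \ref{thm:discrete}(ii) cannot be increased.
\end{remark}

\end{document}
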